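# Nyquist stability of well-posed systems via Cramer's rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Nyquist theorem of Apkarian and Noll. It concerns an admissible feedback loop of two proper, exponentially stabilizable and detectable well-posed systems with finitely many inputs and outputs. The return difference is assumed to have no imaginary zeros, and its determinant to have a nonzero limit at infinity in the closed right half-plane. The correct winding number then guarantees exponential stability. Our proof uses the scalar argument principle, Cramer's rule, the difference of two trajectories, and Datko's lemma, whose short proof is included. It needs no coprime factorization, no Smith–McMillan form, and no theorem equating external and internal stability.

## Introduction

In this note we revisit the stability test underlying the $H_\infty$-synthesis method of Apkarian and Noll [1, Theorem 1]. A well-posed plant $G$ and a well-posed controller $K$, both with finitely many inputs and outputs, give rise to

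$$
F=\begin{bmatrix} I & G\\ -K & I\end{bmatrix},\qquad f=\det F=\det(I+GK),\qquad T=F^{-1}. \tag{1}
$$

The test compares the winding number of $f$, corrected for imaginary poles, with the number of poles of $F$ in the open right half-plane. If they agree, and hypotheses (i)–(iv) of section 2 hold, then the closed-loop semigroup is exponentially stable.

A proof has to answer two questions:

(a) Why does the scalar function $f$ control the poles of every entry of $T$, when forming a determinant may cause cancellations?

(b) Why does $T$, which describes the loop started at rest, control the motion from every initial state?

For (a), the multiplicity of a pole of $F$ is the highest order it has in any minor. The winding condition says that $f$ attains this highest order at each unstable pole. The entries of the adjugate of $F$ are minors too, so dividing them by $f$ removes the pole.

For (b), we compare a free motion of the closed loop with an open-loop motion that has the same initial state and square integrable input and output. Their difference starts at rest, so $T$ applies to it.

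Both questions have a long history. For rational matrices, the description of poles by minors and its use in stability criteria appear in Hsu and Chen [2] and MacFarlane and Karcanias [3], and we borrow this idea. Nyquist criteria for distributed systems are usually obtained from coprime factorizations [4, 5, 6]. The equivalence of external and internal stability is due, in increasing generality, to Rebarber [7], Morris [8], and Weiss and Rebarber [9]. The last paper is closest to our treatment of (b), and from it we take the idea of using stabilizability only through square integrable open-loop motions. Our use of detectability is the familiar output injection argument, see e.g. [10, Prop. 2.6], and [11, 12] for related recent notions. Our contribution is the arrangement of these ideas into a direct proof which bypasses the factorization and equivalence theories.

Section 1 collects what we need about trajectories. Section 2 states and proves the theorem, and section 3 compares the proof with earlier ones.

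## Notation

The open right half-plane is $\mathbb C^+$. Real spaces are complexified. For a meromorphic function $g\not\equiv0$, $\operatorname{ord}_\lambda g$ is its order at $\lambda$, positive at zeros and negative at poles. We write $L^2$ for the square integrable functions on $[0,\infty)$, and $u\in L^2_\sigma$ if $e^{-\sigma t}u\in L^2$. The Hardy spaces on $\mathbb C^+$ are $\mathbf H^2$ and $\mathbf H^\infty$. By the Paley–Wiener theorem, the Laplace transform $u\mapsto\widehat u$ is a bijection from $L^2$ onto $\mathbf H^2$.

## 1. Trajectories of well-posed systems

All systems are well-posed in the sense of Salamon and Weiss [13, 14], with a Hilbert state space and finite-dimensional input and output spaces. Thus an initial state $x(0)$ and an input $u\in L^2_{\rm loc}$ determine a *trajectory* $(x,u,y)$, with continuous state $x$ and output $y$. The dependence is linear and time-invariant. For $u=0$ the state is given by a strongly continuous semigroup $e^{tA}$, and for each $\tau>0$ there is a constant $c_\tau$ such that every trajectory satisfies

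$$
\max_{[0,\tau]}\|x\|+\|y\|_{L^2(0,\tau)}\le c_\tau\big(\|x(0)\|+\|u\|_{L^2(0,\tau)}\big). \tag{2}
$$

The system is *exponentially stable* if its semigroup is. From the general theory [13, 14] we use only the two facts which define transfer functions and closed loops.

- **Transfer function.** If $\sigma$ exceeds the growth bound of $e^{tA}$, then the transfer function $G$ is holomorphic and bounded on $\operatorname{Re}s>\sigma$. There $\widehat y=G\widehat u$ whenever $x(0)=0$ and $u\in L^2_\sigma$.
- **Closed loop.** A feedback $u=-Ey+v$, with $E$ a constant matrix, is *admissible* if $(I+GE)^{-1}$ exists and is bounded on some right half-plane. The triples $(x,u+Ey,y)$ are then exactly the trajectories of a well-posed system with input $v$, called the closed loop.

The first lemma is standard, and part (b) is Datko's [15]. We include the proofs for completeness.

**Lemma 1.** (a) *In an exponentially stable system, $u\in L^2$ implies $x,y\in L^2$.*

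(b) *If every trajectory with $u=0$ has $x\in L^2$, then the system is exponentially stable.*

*Proof.* (a) Choose $\tau$ with $\|e^{\tau A}\|\le\frac12$. Put $a_k=\|x(k\tau)\|$ and $b_k=\|u\|_{L^2(k\tau,(k+1)\tau)}$. Linearity and (2) give $a_{k+1}\le\frac12a_k+c_\tau b_k$, so $(b_k)\in\ell^2$ implies $(a_k)\in\ell^2$. Now apply (2) on each interval $[k\tau,(k+1)\tau]$, square, and sum.

(b) By the closed graph theorem the map $x(0)\mapsto x\in L^2$ is bounded. Hence, for a fixed $c>0$,

$$
V(t):=\int_t^\infty\|x(r)\|^2dr\le c\|x(t)\|^2=-cV'(t),
$$

and so $V(t)\le ce^{-t/c}\|x(0)\|^2$. By (2), $\|x(t+1)\|\le c_1\|x(r)\|$ for $r\in[t,t+1]$. Squaring and integrating over $r$ gives $\|x(t+1)\|^2\le c_1^2V(t)$. $\square$

A system is *exponentially stabilizable* if it has a well-posed extension by an output $z$ for which $u=-z+v$ is admissible and gives an exponentially stable closed loop. It is *exponentially detectable* if it has a well-posed extension by an input $w$ for which $w=-y+v$ does the same. These are the definitions of [1]. There only the channel $u\to z$, respectively $w\to y$, is mentioned. Carrying along the output $y$, respectively the input $u$, does not affect well-posedness, admissibility, or the closed-loop semigroup.

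**Lemma 2.** *An exponentially stabilizable and detectable system has the following properties.*

(a) *From every initial state there starts a trajectory with $u,y\in L^2$.*

(b) *Every trajectory with $u,y\in L^2$ has $x\in L^2$.*

(c) *The transfer function extends meromorphically to $\operatorname{Re}s>-\alpha$ for some $\alpha>0$.*

*Proof.* (a) Run the loop $u=-z+v$ with $v=0$. By Lemma 1(a), its outputs $y$ and $z=-u$ lie in $L^2$.

(b) The given trajectory belongs to the extended system with $w=0$. It is therefore a trajectory of the stable loop $w=-y+v$, driven by the $L^2$ inputs $u$ and $v=y$. Lemma 1(a) applies.

(c) Let $M$ and $N$ be the transfer functions from $v$ to $u$ and to $y$ in the stable loop $u=-z+v$. They are holomorphic on some half-plane $\operatorname{Re}s>-\alpha$. For large $\operatorname{Re}s$ we have $N=GM$, and $M$ is invertible by admissibility. So $NM^{-1}$ is the extension. $\square$

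From now on transfer functions are identified with these extensions.

## 2. Winding number, exponential stability

Place realizations of $G$ and $K$ side by side, drive the plant by $u_2$ and the controller by $-u_1$, and call the resulting system $\Sigma$. It has state $x=(x_G,x_K)$, input $u=(u_1,u_2)$, output $y=(y_G,y_K)$, and transfer function $F-I$, with $F$ as in (1). The feedback $u=-y+v$ is the usual negative feedback connection of $G$ and $K$. As in [1], it is assumed admissible throughout. The hypotheses of [1] are:

(i) $G$ and $K$ are proper, that is, bounded on $\{s\in\mathbb C^+:|s|\ge\rho\}$ for some $\rho$.

(ii) No zero of $F$ lies on $j\mathbb R$.

(iii) $f(s)$ tends to a nonzero limit as $s\to\infty$ in $\overline{\mathbb C}^+$.

(iv) Both realizations are exponentially stabilizable and detectable.

By (iv), the conclusions of Lemma 2 hold for plant and controller, hence componentwise for $\Sigma$. In particular $F$ is meromorphic on a half-plane containing $\overline{\mathbb C}^+$.

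Poles and zeros have their usual multivariable meaning, see [3] and Remark 1 below. The zeros of $F$ are the poles of $T$. The multiplicity $n(\lambda)$ of $\lambda$ as a pole of $F$ is the least integer $n\ge0$ such that $(s-\lambda)^n$ times each minor of $F$ is holomorphic at $\lambda$. By (i), $F$ has finitely many poles in $\overline{\mathbb C}^+$, and we put $n_p=\sum_{\lambda\in\mathbb C^+}n(\lambda)$.

Imaginary poles are compensated by a function $h$, holomorphic near $\overline{\mathbb C}^+$, which has no zeros in $\mathbb C^+$, tends to $1$ at infinity in $\overline{\mathbb C}^+$, and satisfies $\operatorname{ord}_\lambda h=n(\lambda)$ for $\lambda\in j\mathbb R$. With $\widetilde f=fh$, the winding number of the modified Nyquist curve is

$$
W=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\widetilde f'(j\omega)}{\widetilde f(j\omega)}\,d\omega .
$$

It counts clockwise turns when the axis is traversed downwards. For $W$ to be defined, $\widetilde f$ must have no zero or pole on $j\mathbb R$. Corollary 1 will show that (ii) already ensures this.

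**Theorem 1** (Apkarian and Noll [1])**.** *If the feedback is admissible,* (i)–(iv) *hold, and $W=n_p$, then the closed loop is exponentially stable.*

*Proof.* 1) By (i) and (iii), $F$ and $1/f$ are bounded on $\overline{\mathbb C}^+$ outside some disk. Apply the argument principle to $\widetilde f$ on the half-disk $\{s\in\mathbb C^+:|s|<r\}$, and let $r\to\infty$. The diameter is traversed downwards and contributes $-W$. The contribution of the arc tends to $0$, because its image shrinks to a nonzero point, near which the logarithm has a continuous branch. As $h$ has no zeros in $\mathbb C^+$, we get $\sum_{\lambda\in\mathbb C^+}\operatorname{ord}_\lambda f=-W$, that is,

$$
\sum_{\lambda\in\mathbb C^+}\big(n(\lambda)+\operatorname{ord}_\lambda f\big)=n_p-W. \tag{3}
$$

Every term is nonnegative, since $f$ is itself a minor of $F$. As $W=n_p$, every term is zero.

2) For $\lambda\in\mathbb C^+$, write Cramer's rule as

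$$
T(s)=\frac{(s-\lambda)^{n(\lambda)}\operatorname{adj}F(s)}{(s-\lambda)^{n(\lambda)}f(s)}. \tag{4}
$$

The numerator is holomorphic at $\lambda$, because the entries of $\operatorname{adj}F$ are signed minors of $F$. The denominator is holomorphic and nonzero at $\lambda$ by 1). So $T$ has no pole in $\mathbb C^+$, and by (ii) it has none on $j\mathbb R$. Outside the disk of 1), $T=\operatorname{adj}F/f$ is bounded on $\overline{\mathbb C}^+$. Hence $T\in\mathbf H^\infty$.

3) Take any free motion of the closed loop, that is, a trajectory $(x,u,y)$ of $\Sigma$ with $u+y=0$. Its state grows at most exponentially, so (2) for the closed loop gives $u\in L^2_\sigma$ for large $\sigma$. By Lemma 2(a), $\Sigma$ has a trajectory $(x_*,u_*,y_*)$ with $x_*(0)=x(0)$ and $u_*,y_*\in L^2$. The difference starts at rest, so $\widehat y_*-\widehat y=(F-I)(\widehat u_*-\widehat u)$ for large $\operatorname{Re}s$. Adding $\widehat u_*-\widehat u$ to both sides and multiplying by $T$ gives

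$$
\widehat u_*-\widehat u=T(\widehat u_*+\widehat y_*). \tag{5}
$$

The right side lies in $\mathbf H^2$ by 2). By Paley–Wiener and uniqueness of the Laplace transform, $u=-y\in L^2$. Then $x\in L^2$ by Lemma 2(b), and the closed loop is exponentially stable by Lemma 1(b). $\square$

The same count gives the converse, familiar from other Nyquist criteria, and shows that (ii) can be read off the curve.

**Corollary 1.** *Let the feedback be admissible, and assume* (i), (iii), (iv). *Then $\widetilde f$ has no pole on $j\mathbb R$, and* (ii) *holds if and only if $\widetilde f$ has no zero there. The closed loop is exponentially stable if and only if* (ii) *holds and $W=n_p$.*

*Proof.* For $\lambda\in\overline{\mathbb C}^+$ put $d(\lambda)=n(\lambda)+\operatorname{ord}_\lambda f\ge0$. If $d(\lambda)=0$, then $T$ is holomorphic at $\lambda$ by (4). Conversely, by Jacobi's identity each minor of $F$ is $\pm f$ times a minor of $T$, where the empty minor $1$ is allowed on both sides. So if $T$ is holomorphic at $\lambda$, then $n(\lambda)\le-\operatorname{ord}_\lambda f$, and $d(\lambda)=0$. Since $d(\lambda)=\operatorname{ord}_\lambda\widetilde f$ on $j\mathbb R$, the first assertion follows.

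If the closed loop is exponentially stable, its transfer function $I-T$ is holomorphic near $\overline{\mathbb C}^+$. Then (ii) holds, $d\equiv0$, and (3) gives $W=n_p$. The other direction is Theorem 1. $\square$

**Remark 1.** Our definitions of poles and zeros agree with those based on coprime factors, and so with the Smith–McMillan form. Suppose $F=M^{-1}N$ near $\lambda$, with $M,N$ holomorphic and $[M\ \ N]$ of full rank at $\lambda$. The maximal minors of $[M\ \ N]=M[I\ \ F]$ are $\pm\det M$ times the minors of $F$, including $1$. All are holomorphic at $\lambda$, and at least one is nonzero there. Hence $\operatorname{ord}_\lambda\det M=n(\lambda)$ and $\operatorname{ord}_\lambda\det N=d(\lambda)$. This only translates between conventions and is not used in the proofs.

**Remark 2.** The theorem would be false if $n_p$ counted only the highest pole order among the entries of $F$. For $G=(s-1)^{-1}I_2$ and $K=\operatorname{diag}(2,0)$ that count is $1$, and $f=(s+1)/(s-1)$ has $W=1$. Yet the second channel is unstable. The count by minors gives $n_p=2$.

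## 3. Comparison with earlier proofs

The proof in [1] has seven parts. It quotes meromorphic continuation from [14] and works with contours enlarged into the left half-plane. It then builds local coprime factorizations from conformal maps and a theorem of Mossaheb [16], and concludes with two theorems of Morris [8]. The sequel [17] refers back to this proof.

The shortest alternative we can assemble from the literature has two stages. First, $T\in\mathbf H^\infty$ is obtained from a matrix argument principle [18, 19], or from coprime factors as in [6]. Then exponential stability is deduced from [8] or [9]. This route depends on the following results, none of which is invoked here.

| Result used by the earlier route | Replacement |
|---|---|
| Existence of coprime factors or of a local Smith–McMillan form, to control cancellations | The nonnegative sum (3) and Cramer's rule (4) |
| Preservation of stabilizability and detectability under feedback | Not needed, since Lemma 2 is applied only to the open loop |
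| Equivalence of external and exponential stability | The identity (5), with Lemmas 1 and 2 |

Apart from textbook analysis and linear algebra, our proof imports only the definitions of section 1 and the two facts recalled there, which are needed to state the theorem.

## 4. Conclusion

We have proved the Nyquist theorem of [1] under its original hypotheses, allowing unbounded control and observation, infinite-dimensional controllers, and open-loop poles on the imaginary axis. The argument rests on the three identities (3), (4) and (5).

## References

[1] P. Apkarian and D. Noll. Structured $H_\infty$-control of infinite dimensional systems. arXiv:1707.02052, 2017.

[2] C.-H. Hsu and C.-T. Chen. A proof of the stability of multivariable feedback systems. *Proc. IEEE*, 56:2061–2062, 1968.

[3] A. G. J. MacFarlane and N. Karcanias. Poles and zeros of linear multivariable systems: a survey of the algebraic, geometric and complex-variable theory. *Int. J. Control*, 24:33–74, 1976.

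[4] C. A. Desoer and Y.-T. Wang. On the generalized Nyquist stability criterion. *IEEE Trans. Automat. Control*, 25:187–196, 1980.

[5] H. Logemann. Stabilization and regulation of infinite-dimensional systems using coprime factorizations. In *Analysis and Optimization of Systems: State and Frequency Domain Approaches for Infinite-Dimensional Systems*. Springer, 1993.

[6] A. Sasane. An abstract Nyquist criterion containing old and new results. *J. Math. Anal. Appl.*, 370:703–715, 2010.

[7] R. Rebarber. Conditions for the equivalence of internal and external stability for distributed parameter systems. *IEEE Trans. Automat. Control*, 38:994–998, 1993.

[8] K. A. Morris. Justification of input-output methods for systems with unbounded control and observation. *IEEE Trans. Automat. Control*, 44:81–85, 1999.

[9] G. Weiss and R. Rebarber. Optimizability and estimatability for infinite-dimensional linear systems. *SIAM J. Control Optim.*, 39:1204–1232, 2000.

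[10] M. Krichman, E. D. Sontag, and Y. Wang. Input-output-to-state stability. arXiv:math/9911233, 1999.

[11] Q. Chen, A. Mironchenko, and F. Wirth. From detectability of abstract linear systems to exponential output-to-state stability and back. arXiv:2609.35735, 2026.

[12] T. Reis. A Newton–Kleinman iteration for infinite-dimensional linear-quadratic optimal control. arXiv:2610.03242, 2026.

[13] G. Weiss. Regular linear systems with feedback. *Math. Control Signals Systems*, 7:23–57, 1994.

[14] O. J. Staffans. *Well-Posed Linear Systems*. Cambridge University Press, 2005.

[15] R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. *J. Math. Anal. Appl.*, 32:610–616, 1970.

[16] S. Mossaheb. On the existence of right-coprime factorization for functions meromorphic in a half-plane. *IEEE Trans. Automat. Control*, 25:550–551, 1980.

[17] P. Apkarian and D. Noll. Boundary control of partial differential equations using frequency domain optimization techniques. arXiv:1905.06786, 2019.

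[18] I. C. Gohberg and E. I. Sigal. An operator generalization of the logarithmic residue theorem and the theorem of Rouché. *Math. USSR Sbornik*, 13:603–625, 1971.

[19] R. Alam and J. Ali. Analytic matrix descriptions with application to time-delay systems. arXiv:2512.06957, 2025.
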